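# Counting the Degenerate Optima in Model Selection for SVMs with General Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the radial Gaussian kernel, the labels of the two closest training examples decide whether SVM model selection has a local optimum in the limit of narrow kernels. We ask what becomes of this optimum when the whole metric of the kernel is adapted. For $\ell$ generic examples in $\mathbb R^n$ we determine all boundary optima of four objectives, and find that they are the same for all four. Summed over all labelings, their number is exactly $2^{\ell-n}S(\ell,\ell-n+1)$, where $S$ is the Stirling number of the second kind. For samples from any bounded, compactly supported class densities in fixed dimension $n\ge2$, noisy or not, their number is asymptotic to an explicit positive multiple of $\ell^{2n-2}$. The number of local optima at finite parameter values is at least of the same order.

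## 1 Introduction

Let $(x_1,y_1),\dots,(x_\ell,y_\ell)\in\mathbb R^n\times\{-1,+1\}$ be training data for a binary classifier. A support vector machine (SVM) [1] maps the inputs into the feature space of a kernel and separates the classes there with maximal margin. The kernel is often selected by local search on an objective computed from the kernel matrix [2]. It is therefore of interest to know the local optima of such objectives.

Glasmachers [3] studied the radial Gaussian kernel as its width tends to zero. He showed that this limit is a local optimum of the radius margin quotient, and of kernel polarization, exactly when the two closest examples have different labels. There is thus at most one such degenerate optimum.

The general Gaussian kernel [4] replaces the width by a positive semidefinite matrix. It can become narrow in one direction while staying wide in the others, and so it can choose which examples are closest. Which degenerate kernels are local optima now, and how many are there?

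We classify these optima in Theorem 4 and count them in Theorem 5. Theorems 7 and 9 show that random samples produce at least on the order of $\ell^{2n-2}$ local optima, both at the boundary and at finite parameters. This holds even if the classes are linearly separable with a wide margin.

Apart from [3], the closest work is that of Li and Ruan [5] on kernel ridge regression with a learned metric, see also [6]. They show that for continuous inputs the population objective tends to its worst value as the metric diverges, while for discrete inputs the problem decouples into smaller ones. They also give examples of local optima at infinity, and one-dimensional examples with several optima. Large numbers of local optima are known for other learning problems on specially built data [7]. To our knowledge, no classification or count of the boundary optima in dimension $n\geq2$ was known for any objective considered here.

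## 2 Model Selection Objectives

Throughout, $\ell\ge3$ and both class sizes $\ell_+,\ell_-$ are positive. We use the 2-norm SVM, whose parameter $C$ adds $c=1/C>0$ to the diagonal of the kernel matrix [2]. The objectives are functions of a positive definite matrix $K$ with constant diagonal $\kappa=1+c$. The variables are the entries $K_{ij}=K_{ji}$ with $i<j$.

Kernel polarization [8] and kernel target alignment [9] are to be maximized. They are

$$P=y^TKy,\qquad \hat A=P/\|K\|_F .$$

The ridge objective and the radius margin quotient are to be minimized. They are

$$J=y^TK^{-1}y,\qquad Q=R^2/\gamma^2 .$$

Up to a constant factor, $J$ is the objective of [5] for the empirical distribution. We write $G$ for any one of $P,\hat A,-J,-Q$, so that an optimum is always a maximum of $G$.

To describe the radius $R$ and the margin $\gamma$, let $\Phi_1,\dots,\Phi_\ell$ be vectors with Gram matrix $K$. They have equal length. Hence the center $Z=\sum_i\beta_i\Phi_i$ of their smallest enclosing ball is the shortest vector in their convex hull, and $R^2=\kappa-\|Z\|^2$. It is characterized by

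$$\langle\Phi_i,Z\rangle\ge\|Z\|^2,\quad\text{with equality if }\beta_i>0. \tag{1}$$

Let $U=\sum_{y_i=+1}a_i\Phi_i$ and $V=\sum_{y_i=-1}a_i\Phi_i$ be the closest points of the convex hulls of the two classes. Then $2\gamma=\|U-V\|$, see [10]. These points are characterized by

$$\langle\Phi_i-U,U-V\rangle\ge0\ \text{ if }y_i=+1,\qquad \langle\Phi_i-V,V-U\rangle\ge0\ \text{ if }y_i=-1. \tag{2}$$

The convex coefficients $a$ and $\beta$ are unique because $K$ is positive definite. So $Q$ is continuously differentiable, and can be differentiated with these coefficients held fixed [2]. With $u=K^{-1}y$ and $\theta=P/\|K\|_F^2>0$ we have

$$\begin{aligned}
\frac{\partial P}{\partial K_{ij}}&=2y_iy_j, & \frac{\partial\hat A}{\partial K_{ij}}&=\frac{2(y_iy_j-\theta K_{ij})}{\|K\|_F},\\
\frac{\partial J}{\partial K_{ij}}&=-2u_iu_j, & \frac{\partial\ln Q}{\partial K_{ij}}&=-\frac{y_iy_ja_ia_j}{2\gamma^2}-\frac{2\beta_i\beta_j}{R^2}.
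\end{aligned}\tag{3}$$

Moving the classes apart increases the margin, but it also increases the radius. The next lemma will show that the margin always wins.

**Lemma 1.** *Let $K$ have nonnegative entries, and split $Z=Z_++Z_-$ according to the labels. Then $\gamma<R$ and $\langle Z_+,Z_-\rangle\le\frac14\langle U,V\rangle$.*

*Proof.* The points $U,V$ lie in the enclosing ball, so $\gamma\le R$. In the case of equality they are antipodal, and (2) forces every $\Phi_i$ to equal $U$ or $V$. This is impossible for three or more distinct vectors.

Let $b_\pm$ be the sum of the $\beta_i$ over the class $\pm1$, so that $b_++b_-=1$. Since $\langle U,V\rangle\ge0$, we may assume $b_+b_->0$. Put

$$U'=Z_+/b_+,\quad V'=Z_-/b_-,\quad d_+=U-U',\quad d_-=V-V'.$$

Substituting $U'=Z+b_-(U'-V')$ and $V'=Z-b_+(U'-V')$ into $\langle d_+,V'\rangle+\langle d_-,U'\rangle+\langle d_+,d_-\rangle$ gives

$$\langle U,V\rangle-\langle U',V'\rangle=\langle d_++d_-,Z\rangle+\langle b_-d_--b_+d_+,\,U-V\rangle+b_+\|d_+\|^2+b_-\|d_-\|^2 .$$

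The first term on the right is nonnegative by (1), and the second by (2). Therefore $\langle Z_+,Z_-\rangle=b_+b_-\langle U',V'\rangle\le\frac14\langle U,V\rangle$. □

## 3 Properties of the General Gaussian Kernel

For a positive semidefinite $n\times n$ matrix $M$, let $\|x\|_M^2=x^TMx$. The kernel matrix $K(M)$ has diagonal $\kappa$ and off-diagonal entries

$$K(M)_{ij}=\exp\left(-\|x_i-x_j\|_M^2\right).$$

Only the affine hull of the inputs matters, so we assume $1\le n\le\ell-1$. We call the inputs *generic* if they satisfy two conditions. The first is:

**(G1)** For every forest on $\{1,\dots,\ell\}$ with at most $n$ edges, the differences $x_i-x_j$ along its edges are linearly independent.

For a partition $\pi$ of $\{1,\dots,\ell\}$ into $m$ blocks, let $L_\pi$ be the span of the differences within blocks. By (G1) its dimension is $\min(n,\ell-m)$. We call $\pi$ *critical* if $m=\ell-n+1$. In this case $L_\pi$ is a hyperplane with a unit normal $w_\pi$. Projection onto $w_\pi$ maps each block to one point, and different blocks to different points. The distance between two of these points is the *gap* between the two blocks. Arrangements of this kind are classical in the enumeration of orderings of point sets [11, 12]. The second condition is:

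**(G2)** For every critical partition, the gaps are pairwise different.

The edge vectors of a forest and the positions of its trees can be prescribed freely. So each condition fails only on the zero sets of finitely many nonzero polynomials, and inputs drawn from a density are almost surely generic. We assume generic inputs from now on.

Let $\mathcal K$ be the closure of the set of all matrices $K(M)$. The matrix $M$ is a linear function of the numbers $\|x_i-x_j\|_M^2$. Hence $M\mapsto K(M)$ is a homeomorphism onto the matrices in $\mathcal K$ without zero entries. The remaining matrices arise as $M$ diverges, and we call them the *boundary*. A *boundary optimum* is a local maximum of $G$ on $\mathcal K$ that lies in the boundary.

**Lemma 2.** *The boundary consists exactly of the matrices with diagonal $\kappa$ and off-diagonal entries*

$$K_{ij}=\begin{cases}\exp(-\|z_i-z_j\|^2)&\text{if $i,j$ lie in the same block of }\pi,\\ 0&\text{otherwise,}\end{cases}\tag{4}$$

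*where $\pi$ has at least $\ell-n+1$ blocks and the $z_i$ are arbitrary points of a Euclidean space.*

*Proof.* Let $K=\lim_kK(M_k)$ have a zero entry. The vectors $x$ for which $\|x\|_{M_k}$ stays bounded form a proper subspace, and $K_{ij}>0$ holds exactly if $x_i-x_j$ belongs to it. This defines a partition $\pi$ with $\dim L_\pi\le n-1$, hence with at least $\ell-n+1$ blocks. Choose a root in every block, and let $r(i)$ be the root in the block of $i$. Along a subsequence, the vectors $M_k^{1/2}(x_i-x_{r(i)})$ converge to points $z_i$ satisfying (4).

Conversely, let $\pi$ and the $z_i$ be given. By (G1) there is a linear map $W$ with $W(x_i-x_{r(i)})=z_i-z_{r(i)}$ for all $i$, and no difference between blocks lies in $L_\pi$. Let $\Pi$ be the orthogonal projection onto $L_\pi^\perp$. Then $K(W^TW+t\Pi)$ tends to (4) as $t\to\infty$. □

Every $K\in\mathcal K$ thus has a block partition, with a single block if $K$ is not in the boundary. We use two deformations of $K$, each depending on a parameter $s\in(0,1]$.

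- The *cut* along an index set $T$ multiplies $K_{ij}$ by $s$ whenever exactly one of $i,j$ lies in $T$.
- The *contraction* replaces every off-diagonal entry $K_{ij}$ by $K_{ij}^s$.

Both map the boundary to itself. In (4), the cut appends the coordinate $\sqrt{-\ln s}\,\mathbf 1_T(i)$ to $z_i$, and the contraction multiplies $z_i$ by $\sqrt s$.

## 4 Degeneracy Theorems

A partition is *pure* if the labels are constant on each block. For any partition $\pi$, let $K^\pi$ be the matrix (4) with all $z_i$ equal. A deformation *improves* $G$ if it strictly increases $G$ for all $s<1$ close to $1$.

**Lemma 3.** *Let $K\in\mathcal K$ have block partition $\pi$.*

*(a) If $\pi$ is not pure, then some cut improves $G$.*

*(b) If $\pi$ is pure and $K\ne K^\pi$, then a cut or the contraction improves $G$.*

*(c) If $\pi$ is pure, then $y_iy_j\,\partial G/\partial K_{ij}>0$ at $K^\pi$ for all $i<j$.*

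*Proof.* All derivatives in $s$ are taken at $s=1$. Under the cut along $\{i\}$ we have

$$\frac{dJ}{ds}=-2u_i\sum_{j\ne i}K_{ij}u_j=2\kappa u_i^2-2y_iu_i .$$

This is positive if $y_iu_i<0$. When treating $J$ in (a) and (b), we may therefore assume $y_iu_i\ge0$ for all $i$.

(a) Cut along the positive class. This increases $P>0$ and decreases $\|K\|_F$, so it improves $P$ and $\hat A$.

Since $Ku=y$, a block with both labels contains indices with $u_i>0>u_j$. By (3), this gives $dJ/ds>0$.

For $Q$, equation (3) and Lemma 1 yield

$$\frac{d\ln Q}{ds}=\frac{\langle U,V\rangle}{2\gamma^2}-\frac{2\langle Z_+,Z_-\rangle}{R^2}\ \ge\ \frac{\langle U,V\rangle}{2}\left(\frac1{\gamma^2}-\frac1{R^2}\right).$$

It remains to exclude $\langle U,V\rangle=0$. In that case (2) gives $\langle\Phi_i,U\rangle\ge\|U\|^2>0$ for each positive example $i$. So the block of $i$ contains a positive example with nonzero coefficient in $a$. The same holds for negative examples. A block with both labels then contributes a positive term to $\langle U,V\rangle$, a contradiction.

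(b) Apply the contraction. Some entry lies strictly between $0$ and $1$, so $P$ improves. For $\hat A$ we need the positivity of

$$D=\sum-\ln(K_{ij})\,K_{ij}(1-\theta K_{ij}),$$

where the sum runs over ordered pairs $i\ne j$ within blocks. This is clear if $\theta\le1$. Suppose $\theta>1$. Purity gives $\sum_{i,j}K_{ij}(1-\theta K_{ij})=0$, with the diagonal included. Subtracting $\ln\theta$ times this identity, we obtain

$$D=\sum-\ln(\theta K_{ij})\,K_{ij}(1-\theta K_{ij})+\ell\kappa(\theta\kappa-1)\ln\theta>0,$$

because $-\ln t$ and $1-t$ have the same sign.

For $Q$ put $v=\beta/\|Z\|^2$, and for $J$ put $v_i=y_iu_i$. In both cases $v\ge0$ and $(Kv)_i\ge1$, with equality where $v_i>0$. By (3) the contraction improves $G$, unless $K_{ij}=1$ for all $i\neq j$ in a common block with $v_iv_j>0$.

Assume the latter, and consider a block $B$. It contains an index $i$ with $v_i>0$, and

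$$1=(Kv)_i=cv_i+\sum_{k\in B}v_k .$$

An index $j\in B$ with $v_j=0$ would satisfy $(Kv)_j\le\sum_{k\in B}v_k<1$. So all $v_j$ are positive and $K=K^\pi$, contrary to the hypothesis.

(c) The claim is clear for $P$. It holds for $\hat A$ because all nonzero entries of $K^\pi$ equal $1$ or $\kappa>1$, so that $\theta<1$.

Let $m_i$ be the size of the block of $i$, and put $v_i=1/(c+m_i)$. Then $K^\pi v=\mathbf 1$ and $u_i=y_iv_i$, which settles $J$. Conditions (1) and (2) show that $\beta$ is proportional to $v$ and that $a_i=\beta_i/b_{y_i}$. For equal labels, (3) gives $\partial\ln Q/\partial K_{ij}<0$. For different labels we have $\beta_i\beta_j\le a_ia_j/4$, and $\gamma<R$ makes the derivative positive. □

By (c) and the mean value theorem, for each such pure $\pi$ there is a constant $\Gamma\geq1$ such that all $K$ near $K^\pi$ satisfy

$$G(K)-G(K^\pi)=\sum_{i<j}g_{ij}\,y_iy_j\,(K_{ij}-K^\pi_{ij})\qquad\text{for some }g_{ij}\in[1/\Gamma,\Gamma]. \tag{5}$$

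**Theorem 4.** *For each of the four objectives and every $C>0$, a boundary matrix is a local optimum if and only if it equals $K^\pi$ for a pure critical partition $\pi$ whose smallest gap lies between blocks with different labels. All these optima are strict.*

*Proof.* By Lemma 3, a boundary optimum has the form $K^\pi$ with $\pi$ pure. Suppose that some $w\in L_\pi^\perp$ projects the blocks to distinct points, that a unique pair of blocks is closest, and that these two blocks have the same label. Then $K(tww^T)\to K^\pi$ as $t\to\infty$. The terms joining the two closest blocks dominate (5), and they are positive. So $K^\pi$ is not a local optimum. For critical $\pi$, this proves that the label condition is necessary.

If $\pi$ is not critical, then it has at least $\ell-n+2\ge3$ blocks, and two of them have the same label. Let $d$ be a difference between these two blocks. Since $\dim L_\pi\le n-2$, condition (G1) shows that no difference between another pair of blocks lies in $L_\pi+\mathbb Rd$. Choose $w_0$ orthogonal to $L_\pi+\mathbb Rd$ but to none of those other differences. A small perturbation of $w_0$ within $L_\pi^\perp$ gives a vector $w$ as above. Hence $\pi$ must be critical.

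Conversely, let $\pi$ satisfy the conditions of the theorem. Let $d_{ij}$ be the gap between the blocks of $i$ and $j$, and let $d_{pq}$ be the smallest gap. If $K(M)$ is close to $K^\pi$, then $\|\cdot\|_M$ is small on a basis of $L_\pi$. Decomposing $x_i-x_j$ along $L_\pi$ and $w_\pi$, we get

$$\big|\,\|x_i-x_j\|_M-d_{ij}\|w_\pi\|_M\big|\le1 .$$

Moreover, $\|w_\pi\|_M\to\infty$ as $K(M)\to K^\pi$. Let $\varepsilon>0$. In a small open neighborhood of $K^\pi$, it follows that $K(M)_{ij}\le\varepsilon K(M)_{pq}$ for all $i,j$ with equal labels in different blocks. By continuity, these inequalities hold for all $K\in\mathcal K$ in that neighborhood.

Only these pairs can contribute positive terms to (5). For small $\varepsilon$ they cancel at most half of the term $-g_{pq}K_{pq}$. Hence $G(K)\le G(K^\pi)$. Equality requires all entries within blocks to be those of $K^\pi$, and all entries with different labels to vanish. Then $K_{pq}=0$, and so $K=K^\pi$. □

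For $n=1$ this is the criterion of [3]. Applied to the partition into singletons, (5) also extends that criterion for the radial kernel, in every dimension, to the alignment. That case was left open in [3].

Let $N$ denote the number of boundary optima. By Theorem 4 it depends neither on the objective nor on $C$. Let $S(\ell,m)$ be the number of partitions of an $\ell$-element set into $m$ blocks.

**Theorem 5.** *(a) For all generic inputs, the sum of $N$ over the nonconstant labelings is*

$$2^{\ell-n}\,S(\ell,\ell-n+1).$$

*(b) For given class sizes, the maximum of $N$ over generic inputs is*

$$\sum_kS(\ell_+,k)\,S(\ell_-,\ell-n+1-k).$$

*(c) If $n=\ell-1$, then $G$ has exactly one local optimum on all of $\mathcal K$.*

*Proof.* (a) A critical partition is pure for $2^{\ell-n+1}$ labelings. Its two closest blocks do not depend on the labels, and they receive different labels in half of these cases.

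(b) The expression counts the pure critical partitions, so it is an upper bound. Choose $p,q$ with $y_p\ne y_q$. Take a configuration with $x_q=x_p$ whose $\ell-1$ distinct points satisfy (G1), and approach it by generic inputs.

A pure critical partition $\pi$ separates $p$ from $q$. A spanning forest of its blocks therefore remains a forest with $n-1$ edges when $p$ and $q$ are identified. By (G1), the normal $w_\pi$ converges up to sign. The gap between the blocks of $p$ and $q$ tends to zero, and every other gap has a positive limit. Eventually all pure critical partitions are optima.

(c) The partition into the two classes is the only pure critical partition, so $N=1$. The inputs are affinely independent. For every index set $T$ there is thus a vector $w$ with $\langle w,x_i-x_j\rangle=\mathbf 1_T(i)-\mathbf 1_T(j)$. Adding multiples of $ww^T$ to $M$ realizes the cut along $T$. By Lemma 3(a), no $K(M)$ is a local optimum. □

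The optimum in (c) projects each class to a single point, which is known as data piling [13]. One more example changes the picture completely: for $n=\ell-2$, the mean of $N$ over the labelings is asymptotic to $\frac23(3/2)^\ell$. In general, $S(\ell,m)\ge m^{\ell-m}$ shows that the mean is at least

$$\tfrac12\big((\ell-n+1)/2\big)^{n-1}.$$

This is superexponential in $\ell$ if $n/\ell$ has a limit in $(0,1)$. Even for $100$ points in $\mathbb R^3$, the mean is about $1.5$ million.

A loose cap on the parameters does not remove these optima. Each strict optimum $K^\pi$ has a compact neighborhood on whose rim $G$ is smaller by a fixed amount. Under the constraint $\operatorname{tr}M\le t$ with $t$ large, the feasible point $K(tw_\pi w_\pi^T)$ lies in this neighborhood and beats the rim. So the constrained problem has a local optimum there.

## 5 Degeneracy on Random Samples

An average over all labelings describes pure noise. We now show that the same growth occurs when the labels are informative.

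Fix $n\ge2$. Let the examples be i.i.d. with $\Pr(x\in A,\ y=\pm1)=\int_Af_\pm$. We assume that $f_+$ and $f_-$ are bounded, have bounded support, and have positive masses $\nu_+,\nu_-$.

Let $\psi_=$ and $\psi_{\ne}$ be the densities of $x_1-x_2$ restricted to the events $y_1=y_2$ and $y_1\ne y_2$. Their masses are $\nu_+^2+\nu_-^2$ and $2\nu_+\nu_-$. They have compact support, and they are continuous because they are sums of convolutions of square integrable functions. For a unit vector $w$, put

$$\lambda_=(w)=\int_{w^\perp}\psi_=,\qquad\lambda_{\ne}(w)=\int_{w^\perp}\psi_{\ne}.$$

Let $\omega$ be a unit normal to $n-1$ independent vectors with density proportional to $\psi_=$. Since $\psi_=(0)>0$, the function $\lambda_=$ is positive and the line through $\omega$ has full support. The continuous function $\lambda_{\ne}$ is positive whenever $w^\perp$ contains a point with $\psi_{\ne}>0$. Such hyperplanes exist because $n\ge2$. Hence

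$$\Pr\big(\lambda_{\ne}(\omega)>0\big)>0. \tag{6}$$

Call a critical partition a *matching* if it consists of $n-1$ pairs and otherwise of singletons. The examples in its pairs are *covered*. The number of matchings is asymptotic to $(\ell^2/2)^{n-1}/(n-1)!$. Every other critical partition has at most $2n-3$ indices outside singletons, so there are only $O(\ell^{2n-3})$ of those.

For a matching $\pi$, let $\xi_\pi$ be the collection of points

$$h_{ij}=\ell^2\,|\langle w_\pi,x_i-x_j\rangle|\quad\text{with marks }y_iy_j,$$

over all pairs $i<j$ that are not blocks of $\pi$. Let $\mathrm{Poi}_w$ be the law of a Poisson process on $[0,\infty)$ with rate $\lambda_=(w)$ for the mark $+1$ and rate $\lambda_{\ne}(w)$ for the mark $-1$. We need a version of the Poisson limit for short distances [14] that treats two directions at once.

**Lemma 6.** *(a) Let $\pi,\pi'$ cover disjoint sets of examples, and condition on these examples. Almost surely, $\xi_\pi$ and $\xi_{\pi'}$ converge in distribution to independent processes with laws $\mathrm{Poi}_{w_\pi}$ and $\mathrm{Poi}_{w_{\pi'}}$. The convergence holds jointly with that of their sums $\sum e^{-h_{ij}}$.*

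*(b) Let $\mathcal A$ be a property of the covered pairs of examples, and let $\mathcal E$ be a continuity event for the convergence in (a). The fraction of matchings that satisfy $\mathcal A$ and $\xi_\pi\in\mathcal E$ converges in probability to $\mathbb E[\mathbf 1_{\mathcal A}\,\mathrm{Poi}_{w_\pi}(\mathcal E)]$.*

*Proof.* (a) By (G1), the two normals are linearly independent, and $h_{ij}\to\infty$ for the finitely many relevant pairs of covered examples. If $j$ is not covered, then given $x_i$ the density of $h_{ij}$ is $O(\ell^{-2})$. So pairs with a covered index do not affect the limit.

For a pair of uncovered examples, the probability of a point with a given mark in a bounded interval $I$ is $(2\lambda|I|+o(1))/\ell^2$. Here $\lambda$ is the corresponding rate.

Consider the counts of both processes, by mark, in finitely many disjoint bounded intervals. A mixed factorial moment of these counts is a sum over tuples of pairs. Suppose the pairs of a tuple form a graph with $k$ vertices and $m$ components. Revealing the examples along a spanning forest bounds the probability by $O(\ell^{-2(k-m)})$. Such tuples contribute $O(\ell^{2m-k})$ in total, which vanishes unless every component is a single pair. A pair used for both directions has probability $O(\ell^{-4})$, so those tuples are negligible too.

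The remaining tuples consist of disjoint, hence independent, pairs. They give the factorial moments of independent Poisson variables, which proves convergence of the processes. Finally, the expected sum of $e^{-h_{ij}}$ over $h_{ij}>H$ is $O(e^{-H})+o(1)$. So the sums converge jointly with the processes.

(b) By (a) and bounded convergence, the mean of the fraction has the stated limit. All but a proportion $O(1/\ell)$ of the pairs of matchings cover disjoint sets. So the second moment converges to the square of that limit. □

**Theorem 7.** *As $\ell\to\infty$, in probability,*

$$\frac{N}{\ell^{2n-2}}\ \longrightarrow\ \frac1{(n-1)!}\left(\frac{\nu_+^2+\nu_-^2}{2}\right)^{n-1}\mathbb E\left[\frac{\lambda_{\ne}(\omega)}{\lambda_=(\omega)+\lambda_{\ne}(\omega)}\right]>0 .$$

*Proof.* By Theorem 4, we have to count the pure matchings for which the first point of $\xi_\pi$ has mark $-1$. This is a continuity event, and its probability under $\mathrm{Poi}_w$ is $\lambda_{\ne}/(\lambda_=+\lambda_{\ne})$. A matching is pure with probability $(\nu_+^2+\nu_-^2)^{n-1}$. Given purity, its normal has the law of $\omega$ up to sign. Lemma 6(b) gives the limit, and (6) gives its positivity. □

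To obtain optima at finite $M$, we need (5) with constants independent of $\ell$. From now on $C$ is fixed. We also replace $\hat A$ by $\sqrt\ell\,\hat A$, which has the same optima.

**Lemma 8.** *There are constants $\eta\in(0,\frac12)$ and $\Gamma\ge1$ with the following property. Let $\ell$ be large, let $\ell_\pm\ge\nu_\pm\ell/2$, and let $\pi$ be a pure partition into $n$ pairs and singletons. Then (5) holds for all $K\in\mathcal K$ with $\sum_{i<j}|K_{ij}-K^\pi_{ij}|\le\eta$.*

*Proof.* We bound the derivatives (3) at every matrix on the segment from $K^\pi$ to $K$, and denote such a matrix again by $K$. There is nothing to prove for $P$. For the alignment, $P=\kappa\ell+O(1)$ and $\|K\|_F^2=\kappa^2\ell+O(1)$. Thus $\theta\to1/\kappa<1$, which gives the bounds.

The absolute row sums of $(K^\pi)^{-1}$ are at most $1/c$. Put $v=K^{-1}\mathbf 1$. By the Neumann series, both $v_i$ and $y_iu_i$ equal $1/(c+m_i)+O(\eta)$, uniformly in $\ell$, where $m_i\in\{1,2\}$ is the block size. This settles $J$.

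For $Q$, let $b=\sum_iu_i/\sum_iv_i$ and $\alpha_i=y_i(u_i-bv_i)$. For small $\eta$, the bound on the class sizes keeps $|b|$ below a constant smaller than $1$. So all $\alpha_i$ lie between two positive constants. Also $\sum_iy_i\alpha_i=0$. Conditions (1) and (2) now give

$$\beta_i=\frac{v_i}{\sum_jv_j},\qquad a_i=\frac{2\alpha_i}{\sum_j\alpha_j},\qquad R^2=\kappa-\frac1{\sum_jv_j},\qquad\frac1{\gamma^2}=\sum_j\alpha_j .$$

By (3), $-y_iy_j\,\partial Q/\partial K_{ij}=2\kappa\alpha_i\alpha_j+O(1/\ell)$. □

**Theorem 9.** *There is a constant $c_0>0$, depending on the distribution and on $C$, such that with probability tending to one each objective has at least $c_0\ell^{2n-2}$ local optima at finite $M$. They can be chosen so that every path between two of them passes through a point worse than both.*

*Proof.* We use matchings whose projection brings one pair with equal labels very close, and one pair with different labels moderately close. The first pair penalizes very narrow kernels, and the second penalizes wide ones.

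*Constants.* Let $\Delta_1,\dots,\Delta_{n-1}$ be the differences within the pairs of a matching $\pi$. Call $\pi$ *regular* if every vector in $L_\pi$ no longer than the diameter of the support has the form $\sum_kt_k\Delta_k$ with $\sum_k|t_k|\le\Lambda$. By (6) we can fix $\Lambda$ so that, with positive probability, $\pi$ is pure and regular and $\lambda_{\ne}(w_\pi)>0$.

Take $\eta,\Gamma$ from Lemma 8. Choose $\delta>0$ and $\tau_0\ge2$ with

$$n(3\Lambda+2)^2\delta^2\le\eta/3,\qquad e^{-(\tau_0-1)^2}\le\eta/3 .$$

In particular $\Lambda\delta\le1$. Put

$$\rho=\min\left(1-e^{-\delta^2},\,e^{-(2\tau_0+1)^2}\right),\qquad\zeta=\min\left(\frac\eta3,\,\frac{\rho}{5\Gamma^2}\right).$$

Choose $\tau_*>\tau_0$ with $e^{-\tau_*^2}\le\zeta$. Finally, choose $\varepsilon\in(0,\frac12)$ so small that $4\varepsilon^2\tau_*^2\le\zeta$ and $\tau_1:=(\Lambda+1)\delta/\varepsilon>\tau_*$.

*Good matchings.* Call a pure regular matching *good* if

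- the first point $h_{pq}$ of $\xi_\pi$ lies in $[\varepsilon,2\varepsilon]$ and has mark $+1$,
- the second point $h_{rs}$ lies in $[1,2]$ and has mark $-1$, and
- the remaining points satisfy $\sum e^{-h_{ij}}<\zeta$.

This is a continuity event, since the two positions and the remaining sum have no atoms in the Poisson limit. It has positive probability if $\lambda_{\ne}>0$: require that there are no further points up to a large $H$, and apply Markov's inequality beyond $H$. By Lemma 6(b), the fraction of good matchings converges in probability to a positive constant. The class sizes satisfy the condition of Lemma 8 with probability tending to one.

Fix a good $\pi$. Neither $p$ nor $q$ is covered, since otherwise the value $h_{pq}$ would occur twice. Joining $p$ and $q$ therefore gives a pure partition $\pi^*$ with $n$ pairs.

*A region that contains an optimum.* Put $\mu=\max_k\|\Delta_k\|_M$ and $\tau=\|w_\pi\|_M/\ell^2$. The set

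$$\mathcal U=\{M\succeq0:\ \mu\le\delta,\ \tau_0\le\tau\le\tau_1\}$$

is compact, and regularity gives

$$\big|\,\|x_i-x_j\|_M-h_{ij}\tau\big|\le\Lambda\mu. \tag{7}$$

On $\mathcal U$, each pair of $\pi^*$ has $M$-distance at most $(3\Lambda+2)\delta$, and $K_{rs}\le\eta/3$. Every other pair has $h_{ij}\ge1$, hence $K_{ij}\le e^{-(2h_{ij}-1)^2}\le e^{-h_{ij}}$. So Lemma 8 applies to $\pi^*$ throughout $\mathcal U$. With

$$E(M)=K_{rs}+\sum_{\{i,j\}\in\pi^*}(1-K_{ij}),$$

where the sum runs over the $n$ pairs, it gives

$$-\Gamma E(M)-\Gamma\zeta\ \le\ G(K(M))-G(K^{\pi^*})\ \le\ -E(M)/\Gamma+\Gamma\zeta. \tag{8}$$

If $\mu=\delta$, then a pair of $\pi$ has $M$-distance $\delta$. If $\tau=\tau_1$, then (7) gives $\|x_p-x_q\|_M\ge\delta$. If $\tau=\tau_0$, it gives $K_{rs}\ge e^{-(2\tau_0+1)^2}$. On all three faces of $\mathcal U$ we thus have $E\ge\rho$, and the difference in (8) is at most $-4\Gamma\zeta$.

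At the point $M=\tau_*^2\ell^4w_\pi w_\pi^T$ of $\mathcal U$, we have $E\le e^{-\tau_*^2}+4\varepsilon^2\tau_*^2\le2\zeta$. There the difference is at least $-3\Gamma\zeta$. So the maximum of $G$ on $\mathcal U$ is attained off the three faces. It is a local optimum on the positive semidefinite cone, and every path from it that leaves $\mathcal U$ meets a worse point.

Since $\eta<\frac12$, regions belonging to different partitions $\pi^*$ are disjoint. Each $\pi^*$ arises from at most $n$ matchings. Keeping one optimum for each $\pi^*$ proves the theorem. □

## 6 Conclusion

The closest pair rule for the radial kernel persists for the general Gaussian kernel, but it applies separately to every pure critical partition. The single possible boundary optimum thereby turns into $\Theta(\ell^{2n-2})$ optima on random samples. Neither clean labels nor a switch among the four objectives prevents this, and more data increases the number. These optima are useless for prediction: as one of them is approached, the SVM decision function tends to a constant outside finitely many hyperplanes.

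The boundary optima multiply because the kernel can rotate. If $M$ is restricted to be diagonal and the inputs differ in every coordinate, the only boundary matrix is $\kappa$ times the identity.

Two questions remain open. Theorem 9 gives only a lower bound on the number of optima at finite parameters, and we do not know whether its order is sharp. We have also not estimated the basins of attraction, so our results do not say how often a well initialized search ends in one of these optima.
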